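\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{thmtools,thm-restate}
\usepackage{xcolor,framed}
\usepackage{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\GG}{\mathbb G}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F_2}
\newcommand{\TT}{\mathscr T}
\newcommand{\Sys}{\mathcal S}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\qto}{\to_{\mathrm q}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\qPol}{qPol}
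\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Loop}{Loop}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}

\title{Quantum Polymorphisms and the Failure of the\\ Siggers and Taylor Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For a finite structure, having a Siggers, a cyclic, a weak near-unanimity, or a Taylor polymorphism are equivalent properties. We show that this equivalence fails for the (finite-dimensional, oracular) quantum polymorphisms of Ciardo, Joubert, and Mottet. We isolate a class of \emph{admissible} minor conditions, which includes both Siggers identities and the cyclic and weak near-unanimity identities of odd arity. For quantum polymorphisms of finite structures, the only single-symbol consequences of an admissible condition are those obtained by taking minors. This follows from a universality theorem: every finite promise template satisfies the same admissible single-symbol conditions as the quantum polymorphisms of some finite structure. For structures with all constants, we prove that the quantum loop conditions of connected non-bipartite graphs follow the homomorphism order of the graphs, that Taylor's theorem fails, and that the existence of a quantum Siggers polymorphism is undecidable. We also show that q-constructions need not induce minion homomorphisms.
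\end{abstract}

\tableofcontents

\section{Introduction}

The complexity of the constraint satisfaction problem $\CSP(\A)$ of a finite structure $\A$ is governed by the minor identities satisfied by its polymorphisms. The theory owes much of its strength to the fact that very different identities turn out to be equivalent. By theorems of Taylor~\cite{Taylor}, Mar\'oti and McKenzie~\cite{MM}, Siggers~\cite{Siggers}, Kearnes, Markovi\'c, and McKenzie~\cite{KMM}, and Barto and Kozik~\cite{BK}, the following properties of $\A$ coincide (see~\cite{BKW}):
\begin{itemize}
\item there is no minion homomorphism from $\Pol(\A)$ to $\Pol(\mathrm{3SAT})$;
\item some polymorphism satisfies a system of minor identities that no projection satisfies;
\item $\A$ has a weak near-unanimity polymorphism;
\item $\A$ has a $6$-ary Siggers polymorphism;
\item $\A$ has a $4$-ary Siggers polymorphism;
\item $\A$ has cyclic polymorphisms of all large enough prime arities.
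\end{itemize}
If they hold, $\CSP(\A)$ is in $\mathsf P$~\cite{Bulatov,Zhuk}. Otherwise, it is $\mathsf{NP}$-complete.

Ciardo, Joubert, and Mottet~\cite{CJM} recently started an algebraic theory of the \emph{quantum} CSP, which asks whether entangled provers can win the game associated with an instance with certainty. They showed that the \emph{quantum polymorphisms} of $\A$ form a minion $\qPol(\A)$, and that homomorphisms between such minions give reductions. They also showed that $\A$ has a commutativity gadget in the sense of Ji~\cite{Ji} exactly when every quantum polymorphism is a direct sum of classical ones. The framework has since been extended to other models of entanglement~\cite{CDZ} and applied to graph colouring and graph homomorphism problems~\cite{Culf,CHJKM}.

In this work, we ask \emph{which identities imply which for quantum polymorphisms}. To our knowledge, this question has not been considered before. For structures with a commutativity gadget, identities involving one operation behave classically, since a direct sum satisfies them exactly when its summands do. In general, the answer is not evident. Quantum polymorphisms live on a finite domain and can be composed, and these are the two resources used by the classical proofs. On the other hand, it was observed in~\cite{CJM} that their composition makes $\qPol(\A)$ an operad but not a clone.

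We prove that, for a class of conditions including the Siggers identities and the cyclic and weak near-unanimity identities of odd arity, composition yields no new single-symbol condition. The only implications that survive are those valid in every minion. The reason is that, on these conditions, the quantum polymorphisms of a single finite structure can imitate the polymorphisms of an arbitrary \emph{promise} CSP~\cite{BBKO}, which cannot be composed. When the conclusion is a loop condition, the same answer holds for structures with all constants. For example, there is a $29$-element structure with constants that has a $6$-ary quantum Siggers polymorphism, but no $4$-ary one and no quantum cyclic polymorphism. Our results also refute, in its stated generality, the assertion of~\cite[Theorem~4]{CJM} that q-constructions induce minion homomorphisms.

The closest classical results concern infinite domains. There, a Taylor term need not give a Siggers term~\cite{Kazda}, and $\omega$-categorical structures have no weakest non-trivial minor condition~\cite{BMOOPW}. However, the loop conditions of all non-bipartite graphs remain equivalent in arbitrary algebras~\cite{Olsak}, whereas we separate them on finite structures. On the quantum side, Ciardo~\cite{Ciardo24,Ciardo26} determined which templates admit quantum advantage by comparing their classical polymorphisms with a minion of measurements. Culf, van Dobben de Bruyn, and Zeman~\cite{CDZ} used linear system games to separate classes of commutativity gadgets and to prove that their existence is undecidable. We also use linear systems, but our aim is to prescribe the identities that quantum polymorphisms satisfy.

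\section{Overview of results and techniques}

All structures in this paper are finite. Quantum homomorphisms are finite-dimensional and oracular, as in the main setting of~\cite{CJM}. This section states the results and the ideas behind them; the remaining definitions are in Section~\ref{sec:prelim}.

\subsection{Identities and their formal consequences}

A \emph{minor condition} is a finite set of identities $f(x_{\pi(1)},\dots,x_{\pi(n)})\approx f'(x_{\pi'(1)},\dots,x_{\pi'(n')})$. It is \emph{single-symbol} if only one function symbol occurs in it. A digraph $\GG$ with edges $(u_1,v_1),\dots,(u_n,v_n)$ gives the \emph{loop condition}
\[
\Loop(\GG):\qquad f(x_{u_1},\dots,x_{u_n})\approx f(x_{v_1},\dots,x_{v_n}).
\]
The directed $n$-cycle, for $n\ge2$, gives the \emph{cyclic} identity of arity $n$. The clique $\K_3$ gives the \emph{$6$-ary Siggers} identity. The \emph{Siggers digraph}, with edges $01,12,20,02$, gives the \emph{$4$-ary Siggers} identity. The \emph{weak near-unanimity} (WNU) identities of arity $n\geq3$ are
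\[
f(y,x,\dots,x)\approx f(x,y,x,\dots,x)\approx\dots\approx f(x,\dots,x,y).
\]

We call $\Sigma'$ a \emph{formal consequence} of $\Sigma$ if every minion satisfying $\Sigma$ satisfies $\Sigma'$. This means that a solution of $\Sigma'$ can be obtained from the symbols of $\Sigma$ by identifying, permuting, and adding variables. Our results apply to the following hypotheses $\Sigma$.

\begin{shaded}
\begin{definition}\label{def:admissible}
A \emph{partial parity operation} is an $n$-ary operation $g$ on $\F\cup\{*\}$ with the following two properties. First, $g(*,\dots,*)=*$. Second, every non-empty $S\subseteq[n]$ has a subset $S'$ of odd size such that $g(\tup a)=\sum_{i\in S'}a_i$ whenever $S=\{i:a_i\neq *\}$. A minor condition is \emph{admissible} if it is satisfied by partial parity operations.
\end{definition}
\end{shaded}

These operations are modelled on the P\l onka sum~\cite{Plonka} of an affine space and a point. We show in Section~\ref{sec:admissible} that WNU identities of odd arity are admissible, and that so is $\Loop(\GG)$ for every strongly connected $\GG$ with a closed walk of odd length. This covers both Siggers identities and all cyclic identities of odd arity.

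\subsection{Quantum polymorphisms from promise templates}

For structures $\B\to\CC$, let $\Pol(\B,\CC)$ be the minion of all homomorphisms $\B^n\to\CC$. Our main result transfers its identities to a quantum polymorphism minion.

\begin{shaded}
\begin{restatable}{theorem}{thmUniversal}\label{thm:universal}
Let $\B\to\CC$ be structures. There are a structure $\A$ and a structure $\LL$ on $\F$, whose relations are linear equations, such that
\begin{enumerate}
\item[$(i)$] $\A$ and $\LL$ are quantum-homomorphically equivalent;
\item[$(ii)$] every admissible condition satisfied by $\Pol(\B,\CC)$ is satisfied by $\qPol(\A)$;
\item[$(iii)$] every single-symbol condition satisfied by $\qPol(\A)$ is satisfied by $\Pol(\B,\CC)$.
\end{enumerate}
\end{restatable}
\end{shaded}

The structure $\A$ is the disjoint union of $\LL$ and a linear system $\Lambda(\B)$, where the construction $\Lambda$ is compatible with powers. The equations of $\Lambda(\X)$ force its observables to satisfy the Steinberg relations for elementary matrices. From any quantum solution, we extract a non-zero abelian group on which the statements ``$x$ is mapped to $c$'' act as commuting idempotents. For $\X=\B^n$, this turns a quantum polymorphism of $\A$ into a classical homomorphism $\B^n\to\CC$ that inherits all its identities.

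Applying Theorem~\ref{thm:universal} to a template for the free minion of $\Sigma$ answers our question for admissible hypotheses and single-symbol conclusions. One structure refutes all non-formal implications at once.

\begin{shaded}
\begin{restatable}{theorem}{thmGeneric}\label{thm:generic}
For every admissible condition $\Sigma$, there is a structure $\A$ such that $\qPol(\A)$ satisfies $\Sigma$, and the single-symbol conditions satisfied by $\qPol(\A)$ are exactly those that are formal consequences of $\Sigma$.
\end{restatable}
\end{shaded}

\subsection{Loop conditions for structures with constants}

The classical proofs begin by passing to a core and adding constants. The structures above map quantumly onto $\LL$, so one might hope to recover the classical theory by excluding this behaviour. Say that a structure \emph{has constants} if every singleton is one of its unary relations. Its quantum endomorphisms are then multiples of the identity. For loop conditions, this restriction changes nothing.

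\begin{shaded}
\begin{restatable}{theorem}{thmLoops}\label{thm:loops}
Let $\D$ be a loopless digraph with at least one edge. There is a structure $\A$ with constants, on $9|D|+2$ elements, such that $\qPol(\A)$ does not satisfy $\Loop(\D)$ but satisfies every admissible condition of which $\Loop(\D)$ is not a formal consequence.
\end{restatable}
\end{shaded}

The proof attaches a Mermin--Peres magic square~\cite{Mermin,Peres} to each vertex of $\D$. Along each edge, one cell of the first square must commute with another cell of the second. Squares on different tensor factors meet this requirement, while a square adjacent to itself cannot.

\begin{shaded}
\begin{restatable}{corollary}{corLoops}\label{cor:loops}
The following hold for structures with constants.
\begin{enumerate}
\item Let $\GG,\D$ be connected non-bipartite graphs. Then $\Loop(\GG)$ implies $\Loop(\D)$ for quantum polymorphisms if, and only if, $\GG\to\D$.
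\item Some $29$-element structure has a $6$-ary quantum Siggers polymorphism and quantum WNU polymorphisms of all odd arities, but has no $4$-ary quantum Siggers polymorphism and no quantum cyclic polymorphism.
\item For some $\A$, the minion $\qPol(\A)$ is not homomorphically equivalent to any clone, even on an infinite set.
\end{enumerate}
\end{restatable}
\end{shaded}

In particular, the classically equivalent conditions $\Loop(\K_3),\Loop(\K_4),\dots$ become strictly weaker at each step. A variant of the construction compares quantum identities with their classical versions.

\begin{shaded}
\begin{restatable}{theorem}{thmMeta}\label{thm:meta}
There is a structure $\A$ with constants such that $\CSP(\A)$ is $\mathsf{NP}$-complete and $\qPol(\A)$ satisfies every admissible condition. Moreover, it is undecidable whether a given structure with constants has a $4$-ary quantum Siggers polymorphism.
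\end{restatable}
\end{shaded}

\subsection{Taylor's theorem}

Taylor's theorem states that, if $\Pol(\A)$ has no minion homomorphism to $\Pol(\mathrm{3SAT})$, then a single operation witnesses this. Call a quantum polymorphism \emph{Taylor} if it satisfies a single-symbol condition that no projection satisfies. A quantum version of the theorem would produce a minion homomorphism to $\qPol(\mathrm{3SAT})$, and hence an undecidability proof, whenever no such polymorphism exists. It is false.

\begin{shaded}
\begin{restatable}{theorem}{thmTaylor}\label{thm:taylor}
There is a structure $\A$ with constants that has no quantum Taylor polymorphism and admits no minion homomorphism $\qPol(\A)\to\qPol(\mathrm{3SAT})$.
\end{restatable}
\end{shaded}

Here, the commutation relations among the measurements of a quantum polymorphism reveal some coordinate of the input, which rules out Taylor identities. They still allow different polymorphisms to share binary minors in a pattern that violates the pigeonhole principle.

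\subsection{q-constructions}

By~\cite[Definition~44]{CJM}, taken with $d=1$, a structure \emph{q-constructs} every structure that is quantum-homomorphically equivalent to it. Theorem~\ref{thm:universal} therefore has the following consequence.

\begin{shaded}
\begin{restatable}{corollary}{corQ}\label{cor:q}
There are quantum-homomorphically equivalent structures $\LL$ and $\A$ with no minion homomorphism $\qPol(\LL)\to\qPol(\A)$. Hence, q-constructions need not induce minion homomorphisms.
\end{restatable}
\end{shaded}

This contradicts~\cite[Theorem~4]{CJM}. The proof given there transports a polymorphism by applying an independent copy of a quantum homomorphism $W$ to each argument, and this operation need not commute with identifying arguments. It does commute when $W$ is classical. That is the case for the q-constructions obtained from pp-constructions, so the undecidability results of~\cite{CJM} are not affected.

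\subsection{Outlook}

Three questions remain open. First, near-unanimity and Maltsev identities are not admissible, and we do not determine their consequences. Second, we do not know whether Theorem~\ref{thm:generic} holds for structures with constants, beyond the loop conditions treated in Theorem~\ref{thm:loops}. Third, Theorem~\ref{thm:taylor} shows that no single-symbol condition characterises the absence of a minion homomorphism to $\qPol(\mathrm{3SAT})$, but it leaves open whether a condition with several symbols does.

\paragraph{\textit{Structure of the paper}}
Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:admissible} gives examples of admissible conditions. Theorems~\ref{thm:universal} and~\ref{thm:generic} are proved in Section~\ref{sec:universal}. Section~\ref{sec:loops} treats loop conditions for structures with constants, and Section~\ref{sec:taylor} proves Theorem~\ref{thm:taylor}. The last three sections can be read independently.

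\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum polymorphisms}

We write $[n]=\{1,\dots,n\}$ and view tuples in $A^n$ as maps $[n]\to A$. Structures have finite domains and finite relational signatures, and $\A$ has domain $A$. Graphs are loopless symmetric digraphs. A tuple of $R^{\A^n}$ consists of the columns of a matrix whose $n$ rows lie in $R^\A$.

A \emph{quantum homomorphism} $Q\colon\X\qto\A$~\cite{ABSZ} assigns to each $x\in X$ a projective measurement (PVM) $Q_x=(Q_{x,a})_{a\in A}$ on a common non-zero finite-dimensional Hilbert space. For each $\tup x\in R^\X$, the PVMs $Q_{x_i}$ must commute, and $\prod_iQ_{x_i,a_i}$ must vanish for all $\tup a\notin R^\A$. We call $Q_x$ \emph{deterministic} with value $a$ if $Q_{x,a}=\id$. Classical homomorphisms are the case of dimension one.

Quantum homomorphisms $Q\colon\X\qto\A$ and $W\colon\A\qto\B$ compose to a quantum homomorphism $W\bullet Q$, given by $(W\bullet Q)_{x,b}=\sum_aW_{a,b}\otimes Q_{x,a}$~\cite{ABSZ}. Observe that $Q_x=Q_{x'}$ implies $(W\bullet Q)_x=(W\bullet Q)_{x'}$. Two structures are \emph{quantum-homomorphically equivalent} if each has a quantum homomorphism to the other.

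A \emph{minion} is a functor from non-empty finite sets to non-empty sets. We write $\tau_{/\pi}$ for the image of $\tau$ under the map induced by $\pi$, and call it a \emph{minor} of $\tau$. Minion homomorphisms are natural transformations. The minion $\qPol(\A)$ consists of the quantum homomorphisms $\A^n\qto\A$, with minors $(Q_{/\pi})_{\tup a}=Q_{\tup a\circ\pi}$~\cite{CJM}.

\subsection{Minor conditions}

A minion \emph{satisfies} a minor condition $\Sigma$ if the symbols can be interpreted in it so that each identity holds as an equality $f_{/\pi}=f'_{/\pi'}$. Minion homomorphisms preserve satisfaction.

For a non-empty finite set $Y$, let $\TT_\Sigma(Y)$ be the set of expressions $f(\tup y)$, where $f$ is a symbol of $\Sigma$ and $\tup y$ is a tuple over $Y$, modulo the equivalence relation generated by all substitution instances of the identities. Substitution makes $\TT_\Sigma$ a minion, the \emph{free minion} of $\Sigma$. It satisfies $\Sigma$ and maps homomorphically to every minion that does. Hence, the formal consequences of $\Sigma$ are the conditions satisfied by $\TT_\Sigma$. For loop conditions, this unfolds as follows.

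\begin{fact}\label{fact:formal}
$\Loop(\D)$ is a formal consequence of $\Sigma$ if, and only if, there are a symbol $f$ of some arity $n$ and an edge $(\tup d,\tup d')$ of $\D^n$ such that $f(\tup d)=f(\tup d')$ in $\TT_\Sigma(D)$. In particular, $\Loop(\D)$ is a formal consequence of $\Loop(\GG)$ whenever $\GG\to\D$.
\end{fact}

\subsection{Linear systems}

An \emph{observable} is a self-adjoint unitary operator. A \emph{quantum solution} of a linear system over $\F$ assigns observables on a common non-zero finite-dimensional space to the variables. For each equation $u_1+\dots+u_r=\varepsilon$, the corresponding observables must commute and have product $(-1)^\varepsilon$. We identify an observable $M$ with the $\F$-valued PVM $(\frac{\id+M}2,\frac{\id-M}2)$, so that quantum solutions are quantum homomorphisms to a structure of linear equations. We often write equations multiplicatively and use the same name for a variable and its observable.

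\begin{theorem}[Slofstra~\cite{Slofstra}]\label{thm:slofstra}
It is undecidable whether a linear system over $\F$ has a quantum solution.
\end{theorem}

Throughout, $[\alpha,\beta]$ denotes the \emph{group} commutator $\alpha\beta\alpha^{-1}\beta^{-1}$. Let $p,q$ be variables, and let $\omega$ be a variable or one of the scalars $\pm1$. The system $\Gamma(p,q;\omega)$ has auxiliary variables $z_1,\dots,z_7$ and equations
\[
pz_1z_2=1,\quad qz_2z_3=1,\quad z_3z_4z_5=1,\quad pz_5z_6=1,\quad qz_6z_7=\omega,\quad z_1z_4z_7=1.
\]
This is Slofstra's conjugacy gadget~\cite{Slofstra}, written in terms of commutators. The system $\Gamma(p,q;-1)$ is the magic square. We include the short verification.

\begin{lemma}[\cite{Slofstra}]\label{lem:gadget}
Every quantum solution of $\Gamma(p,q;\omega)$ satisfies $[p,q]=\omega$. Conversely, if observables on $H$ satisfy $[p,q]=\omega$, then $p\oplus p$, $q\oplus q$, and $\omega\oplus\omega$ extend to a quantum solution on $H\oplus H$.
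\end{lemma}
\begin{proof}
In a solution, $z_6z_7=pz_5z_4z_1=pz_3z_1=pqz_2z_1=pqp$. Thus, $\omega=z_6z_7q=[p,q]$. Conversely, $\omega q=pqp$ is an observable, so $\omega$ commutes with $q$. Set
\begin{gather*}
z_1=\begin{pmatrix}0&p\\p&0\end{pmatrix},\quad
z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
z_3=\begin{pmatrix}0&q\\q&0\end{pmatrix},\quad
z_4=\begin{pmatrix}0&qp\\pq&0\end{pmatrix},\\
z_5=qpq\oplus p,\qquad z_6=\omega\oplus1,\qquad z_7=q\oplus\omega q.
\end{gather*}
These are observables, and the six equations hold by direct multiplication. The operators in the fifth equation commute because $\omega$ and $q$ do. In each other equation, three observables have product $1$, so they commute.
\end{proof}

\section{Admissible conditions}\label{sec:admissible}

We first check that Definition~\ref{def:admissible} covers the identities mentioned in the overview. We write $\src$ and $\tgt$ for the maps sending an edge to its source and its target.

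\begin{proposition}\label{prop:admissible}
The WNU identities of odd arity are admissible. So is $\Loop(\GG)$, for every strongly connected digraph $\GG$ with a closed walk of odd length.
\end{proposition}
\begin{proof}
For the WNU identities, take any partial parity operation that sums all coordinates on $\F^n$. If $x,y\in\F$, all terms equal $y$. If one of $x,y$ is $*$, all terms equal the other.

Now consider $\Loop(\GG)$, whose coordinates are the edges of $\GG$. For each non-empty set $U$ of vertices, draw an arrow from the edge set $\src^{-1}(U)$ to the edge set $\tgt^{-1}(U)$. Since $\src$ and $\tgt$ are onto, each non-empty edge set has at most one outgoing and at most one incoming arrow. Hence, these sets are partitioned into directed paths, possibly of length zero, and directed cycles.

Take one such component $S_0\to S_1\to\cdots$ and an edge $e_0\in S_0$. By the assumptions on $\GG$, this edge lies on a closed walk of some odd length $\ell$. Following it backwards gives an $\ell$-periodic sequence $e_0,e_1,\dots$ with $\tgt(e_{m+1})=\src(e_m)$. By the definition of the arrows, $e_m\in S_m$ whenever $S_m$ is defined, where indices on a cycle are read modulo its length.

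Let $\tup a$ be a tuple whose entries in $\F$ occupy exactly the positions $S_j$. If the component is a path, set $g(\tup a)=a_{e_j}$. If it is a cycle of length $d$, set
\[
g(\tup a)=\sum_{i=0}^{\ell-1}a_{e_{j+id}}.
\]
This expression is unchanged when $j$ is replaced by $j+d$. After cancelling repeated terms, it is a sum over an odd subset of $S_j$. With $g(*,\dots,*)=*$, we obtain a partial parity operation.

Let $\varphi\colon G\to\F\cup\{*\}$ and $U=\varphi^{-1}(\F)$. If $U$ is empty, both sides of the identity equal $*$. Otherwise, $U$ gives an arrow $S_j\to S_{j+1}$. Then $g(\varphi\circ\src)$ and $g(\varphi\circ\tgt)$ agree term by term, since $\src(e_m)=\tgt(e_{m+1})$.
\end{proof}

If $A\supseteq\F$ and $\tup a\in A^n$ has an entry in $\F$, we define $g(\tup a)\in\F$ by reading every entry outside $\F$ as $*$. We shall use two properties.

\begin{lemma}\label{lem:parity}
\begin{enumerate}
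\item The two sides of an identity in an admissible condition involve the same variables.
\item Fix a linear equation. Suppose that each row of a matrix either solves the equation or has no entry in $\F$, and that some row is of the first kind. Applying a partial parity operation to the columns gives a solution of the equation.
\end{enumerate}
\end{lemma}
\begin{proof}
If a variable occurred on one side only, setting it to $0$ and all others to $*$ would violate the identity. In the second statement, the result is a sum of an odd number of solutions.
\end{proof}

\section{Quantum polymorphisms from promise templates}\label{sec:universal}

The goal of this section is to prove the following result and to deduce Theorem~\ref{thm:generic}.

\thmUniversal*

Add a unary and a binary symbol to the signature, and interpret them as the full relations in both $\B$ and $\CC$. This does not change $\Pol(\B,\CC)$. Call a structure \emph{complete} if these two relations are full in it. Thus, $\CC$ and all powers $\B^n$ are complete.

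\subsection{Homomorphisms from Steinberg relations}

Let $\X$ be complete. A \emph{letter} of $\X$ is either the symbol $1$ or a triple $(R,\tup x,\tup c)$ with $\tup x\in R^\X$ and $\tup c\in R^\CC$. When $R$ is the full unary relation, we abbreviate the triple to $(x,c)$.

Introduce variables $u$, $v_i$, and $g_{ij}(a)$, for distinct $i,j\in[4]$ and each letter $a$. We impose the following relations, where $a,b$ range over letters and $\tup x$ ranges over $R^\X$.
\begin{enumerate}
\item[(R1)] $[g_{ij}(a),g_{kl}(b)]=1$ if $j\neq k$ and $i\neq l$.
\item[(R2)] $[g_{ij}(a),g_{jk}(1)]=g_{ik}(a)$ and $[g_{ij}(1),g_{jk}(a)]=g_{ik}(a)$, for distinct $i,j,k$.
\item[(R3)] $[g_{12}(R,\tup x,\tup c),g_{23}(R,\tup x,\tup c')]=1$ for distinct $\tup c,\tup c'\in R^\CC$.
\item[(R4)] For each position $k$ of $R$ and each $c\in C$,
\[
\prod_{\tup c\in R^\CC}g_{12}(R,\tup x,\tup c)=g_{12}(1),
\qquad
\prod_{\tup c\in R^\CC,\ c_k=c}g_{12}(R,\tup x,\tup c)=g_{12}(x_k,c).
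\]
\item[(R5)] $[v_i,v_j]=1$; \ $[g_{jk}(a),v_i]=1$ if $k\neq i$; \ and $[g_{ij}(1),v_j]=v_i$.
\item[(R6)] $[u,v_1]=-1$.
\end{enumerate}
The linear system $\Lambda(\X)$ consists of the equations (R4) together with a copy of $\Gamma$, with its own auxiliary variables, for each commutator relation in the list.

\begin{proposition}\label{prop:steinberg}
\begin{enumerate}
\item $\Lambda(\CC)$ has a quantum solution.
\item Let $\X$ be complete, and fix a quantum solution of $\Lambda(\X)$. There is a homomorphism $h\colon\X\to\CC$ such that $h(x)=h(x')$ whenever the observables $g_{12}(x,c)$ and $g_{12}(x',c)$ coincide for all $c\in C$.
\end{enumerate}
\end{proposition}

Each relation above involves at most two constraints of $\X$, whereas a homomorphism must satisfy all constraints together. We pass from one to the other by an induction on words, in the style of the proof by Krsti\'c and McCool~\cite{KM} that Steinberg groups of rank at least three over finitely presented rings are finitely presented. It rests on a standard commutator identity.

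\begin{fact}\label{fact:HW}
Let $\alpha,\beta,\gamma$ be elements of a group. Suppose that $\alpha$ commutes with $\gamma$, and that $[\beta,\gamma]$ commutes with both $\gamma$ and $[\alpha,\beta]$. Then $[\alpha,[\beta,\gamma]]=[[\alpha,\beta],\gamma]$.
\end{fact}
\begin{proof}
Put $\rho=[\alpha,\beta]$ and $\delta=[\beta,\gamma]$. Conjugating $\beta\gamma\beta^{-1}=\delta\gamma$ by $\alpha$ gives $\rho\delta\gamma\rho^{-1}=[\alpha,\delta]\delta\gamma$. Since $\delta$ commutes with $\rho$ and $\gamma$, the left-hand side equals $[\rho,\gamma]\delta\gamma$.
\end{proof}

\begin{lemma}\label{lem:words}
Suppose that elements of a group satisfy \textup{(R1)}, \textup{(R2)}, and \textup{(R5)}. There are elements $v_i(w)$, for $i\in[4]$ and finite words $w$ over the letters, such that the empty word gives $v_i$ and
\begin{enumerate}
\item[$(a)$] $[g_{ij}(a),v_j(w)]=v_i(aw)$ for all $i\neq j$;
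\item[$(b)$] $g_{jk}(a)$ commutes with $v_i(w)$ if $k\neq i$;
\item[$(c)$] all the elements $v_i(w)$ commute;
\item[$(d)$] $[g_{ij}(1),v_j(w)]=v_i(w)$ for all $i\neq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the elements by induction on the length of the word. At stage $m$, we require all instances of $(a)$--$(d)$ that involve only words of length at most $m$. Stage $0$ is (R5). Assume stage $m$, and take a word $w$ of length $m$ and a letter $a$.

For distinct $i,j,k$, apply Fact~\ref{fact:HW} to $\alpha=g_{ik}(a)$, $\beta=g_{kj}(1)$, and $\gamma=v_j(w)$. Here $[\alpha,\beta]=g_{ij}(a)$ by (R2) and $[\beta,\gamma]=v_k(w)$ by $(d)$, and the hypotheses follow from $(b)$ and $(c)$. We obtain
\[
[g_{ik}(a),v_k(w)]=[g_{ij}(a),v_j(w)].
\]
Define $v_i(aw)$ to be this common value. Then $(a)$ holds.

For $(b)$, consider $g_{kl}(b)$ with $l\neq i$, and choose $j\in[4]\setminus\{i,k,l\}$. It commutes with $g_{ij}(a)$ by (R1) and with $v_j(w)$ by induction. Hence, it commutes with $v_i(aw)$.

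For $(c)$, consider $v_k(w')$ and choose $j\notin\{i,k\}$. By $(b)$, it commutes with $g_{ij}(a)$. It therefore commutes with $v_i(aw)$ as soon as it commutes with $v_j(w)$. For $|w'|\leq m$, the latter holds by induction. This settles all pairs of words of which at most one has length $m+1$, and so it also supplies the hypothesis needed when $|w'|=m+1$.

For $(d)$, choose $k\notin\{i,j\}$ and apply Fact~\ref{fact:HW} to $\alpha=g_{ij}(1)$, $\beta=g_{jk}(a)$, and $\gamma=v_k(w)$. Now $[\alpha,\beta]=g_{ik}(a)$ and $[\beta,\gamma]=v_j(aw)$. The hypotheses follow from $(b)$ and $(c)$ at stage $m+1$. Thus, $[g_{ij}(1),v_j(aw)]=[g_{ik}(a),v_k(w)]=v_i(aw)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steinberg}]
(\underline{\textit{Completeness.}})
Call a letter of $\CC$ \emph{true} if it is $1$ or has the form $(R,\tup c,\tup c)$. We work in the group of affine bijections of $\F^4$. Let $v_i$ be the translation by the $i$-th basis vector. If $a$ is true, let $g_{ij}(a)$ be the elementary matrix with an off-diagonal $1$ in position $(i,j)$. Otherwise, let it be the identity.

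Relations (R1), (R2), and (R5) are the usual relations between elementary matrices and translations. Relations (R3) and (R4) hold because, for each $\tup x\in R^\CC$, the only true letter $(R,\tup x,\tup c)$ is the one with $\tup c=\tup x$. In the regular representation, all these elements become observables, and $v_1$ has trace zero. Let $u$ be an observable exchanging the two eigenspaces of $v_1$. Then (R6) holds. After doubling the space, Lemma~\ref{lem:gadget} extends this assignment to all copies of $\Gamma$.

(\underline{\textit{Soundness.}})
By Lemma~\ref{lem:gadget}, the given observables satisfy (R1)--(R6). Apply Lemma~\ref{lem:words} in the unitary group. The elements $v_i(w)$ generate an abelian group $V$, which we write additively. By $(a)$ and $(b)$, each involution $g_{ij}(a)$ normalises $V$. Consequently, $v\mapsto[g_{ij}(a),v]$ is an endomorphism of $V$.

Let $V_i$ be generated by the elements $v_i(w)$. By (R6), $v_1$ is not the identity, so $V_1\neq0$. By $(d)$, the assignment $v_1(w)\mapsto v_i(w)$ extends to an isomorphism $\iota_i\colon V_1\to V_i$. By $(a)$, the assignment $v_1(w)\mapsto v_1(aw)$ extends to an endomorphism $E_a$ of $V_1$, and $E_1=\id$ by $(d)$. Conjugation by $g_{ij}(a)$ fixes $V_k$ pointwise for $k\neq j$, and acts on $V_j$ by
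\[
\iota_j(v)\longmapsto\iota_j(v)+\iota_i(E_av).
\]

Conjugating $\iota_3(v)$ by $g_{12}(a)g_{23}(b)$ and by $g_{23}(b)g_{12}(a)$ gives results that differ by $E_aE_bv$. Hence, (R3) yields $E_{(R,\tup x,\tup c)}E_{(R,\tup x,\tup c')}=0$ for $\tup c\neq\tup c'$. Conjugating $\iota_2(v)$ by the two sides of the equations (R4) gives
\begin{equation}\label{eq:marginals}
\sum_{\tup c\in R^\CC}E_{(R,\tup x,\tup c)}=\id,
\qquad
\sum_{\tup c\in R^\CC,\ c_k=c}E_{(R,\tup x,\tup c)}=E_{(x_k,c)}.
\end{equation}
For fixed $R$ and $\tup x$, the maps $E_{(R,\tup x,\tup c)}$ are therefore mutually orthogonal idempotents. Since $\X$ is complete, any two of its elements lie in a common constraint. By~\eqref{eq:marginals}, all the maps $E_{(x,c)}$ commute.

Expanding $\id=\prod_{x\in X}\sum_{c\in C}E_{(x,c)}$, we find a map $h\colon X\to C$ with $\prod_xE_{(x,h(x))}\neq0$. For $\tup x\in R^\X$, it follows that $\prod_kE_{(x_k,h(x_k))}\neq0$. By~\eqref{eq:marginals} and orthogonality, this forces $h(\tup x)\in R^\CC$. So $h$ is a homomorphism.

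Finally, suppose that $g_{12}(x,c)=g_{12}(x',c)$ for all $c$. Then $E_{(x,c)}=E_{(x',c)}$ for all $c$, and $E_{(x,h(x))}E_{(x,h(x'))}\neq0$. Orthogonality gives $h(x)=h(x')$.
\end{proof}

\subsection{The universality theorem}

We now view $\Lambda(\X)$ as a relational structure. Each of its variables and equations is specified by an \emph{address} and a \emph{type}. The address is the list of tuples of $\X$ that parameterise it. Explicitly, the letter $(R,\tup x,\tup c)$ has address $\tup x$, the letter $1$ has the empty address, and $g_{ij}(a)$ has the address of $a$. An instance of (R1) has as its address the pair of addresses of $a$ and $b$. An instance of (R3) or (R4) has address $\tup x$. Any other relation has the address of $a$ if it involves $a$, and the empty address otherwise. The variables $u,v_i$ have the empty address. The equations and auxiliary variables of a copy of $\Gamma$ inherit the address of the relation that it encodes.

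The type records all remaining data: the rule, the indices, the relation symbols, the elements of $C$, and the position within $\Gamma$. There are finitely many types, and they do not depend on $\X$. The construction has two further properties.
\begin{itemize}
\item The addresses of a given type range over a product of at most two relations of $\X$, determined by the type.
\item The type of an equation determines its right-hand side and the types of its variables. It also determines which coordinates of its address form the address of each variable.
\end{itemize}

Take one relation symbol for each type of equation, interpreted in $\Lambda(\X)$ as the set of scopes of the equations of that type. Let $\LL$ be the structure on $\F$ that interprets it as the solution set of the equation. Quantum solutions of $\Lambda(\X)$ are then quantum homomorphisms $\Lambda(\X)\qto\LL$.

By the two properties, a homomorphism $h$ between complete structures induces a homomorphism $\Lambda(h)$ by acting on addresses. Moreover, an address over $\B^n$ is the same as an $n$-tuple of addresses over $\B$. This identifies $\Lambda(\B^n)$ with the substructure of $\Lambda(\B)^n$ formed by the tuples whose entries have a common type. All constraints of $\Lambda(\B)^n$ lie in this substructure.

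\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\A$ be the disjoint union of $\Lambda(\B)$ and $\LL$. Fix $W\colon\Lambda(\CC)\qto\LL$, as provided by Proposition~\ref{prop:steinberg}.

$(i)$ Clearly, $\LL\to\A$. Since $\B\to\CC$, we have $\Lambda(\B)\to\Lambda(\CC)\qto\LL$. Together with the identity on $\LL$, this gives $U\colon\A\qto\LL$.

$(ii)$ Let $\Sigma$ be satisfied by partial parity operations $g_f$ and by polymorphisms $h_f\in\Pol(\B,\CC)$, where $f$ ranges over its symbols. For $f$ of arity $n$ and $\tup a\in A^n$, define a PVM $Q^f_{\tup a}$ with values in $\F\subseteq A$, on the Hilbert space of $W$, as follows.
\begin{itemize}
\item If $\tup a$ has an entry in $\F$, it is deterministic with value $g_f(\tup a)$.
\item If $\tup a\in\Lambda(\B^n)$, it equals $W_{\Lambda(h_f)(\tup a)}$.
\item Otherwise, it is deterministic with value $0$.
\end{itemize}
Consider a matrix with rows in a relation of $\A$. If some row comes from $\LL$, all columns fall under the first case, and the constraint holds by Lemma~\ref{lem:parity}(2). Otherwise, the columns form a constraint of $\Lambda(\B^n)$, and it holds because $\Lambda(h_f)$ is a homomorphism. So $Q^f\in\qPol(\A)$.

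Now substitute elements of $A$ into an identity of $\Sigma$. By Lemma~\ref{lem:parity}(1), the two resulting tuples have the same set of entries, so they fall under the same case. Their PVMs agree because both $(g_f)_f$ and $(h_f)_f$ satisfy $\Sigma$.

$(iii)$ Let $Q\colon\A^n\qto\A$. The restriction of $U\bullet Q$ to $\Lambda(\B^n)$ is a quantum solution. Let $h\colon\B^n\to\CC$ be given by Proposition~\ref{prop:steinberg}. Suppose that $Q_{/\pi}=Q_{/\pi'}$ for some $\pi,\pi'\colon[n]\to[m]$, and take $\tup b\in B^m$ and $c\in C$. Evaluating at the tuple $(g_{12}(b_j,c))_{j\in[m]}\in A^m$ shows that $Q$ assigns the same PVM to $g_{12}(\tup b\circ\pi,c)$ and $g_{12}(\tup b\circ\pi',c)$. The same then holds for $U\bullet Q$. As $c$ was arbitrary, $h(\tup b\circ\pi)=h(\tup b\circ\pi')$. Thus, $h$ satisfies every identity that $Q$ satisfies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
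Apply Theorem~\ref{thm:universal} with $\B=\CC=\K_3$. No polymorphism of $\K_3$ satisfies $\Loop(\K_3)$, since applying it to the six edges would give a loop. Hence, $\qPol(\A)$ does not satisfy this condition. On the other hand, the condition is admissible, and the restriction of a partial parity operation to $\F$ is a polymorphism of $\LL$. So $\qPol(\LL)$ satisfies it.
\end{proof}

\subsection{A template for the free minion}

It remains to realise $\TT_\Sigma$ by a finite promise template. We use the free structure construction of~\cite{BBKO}. Since the elements of $\TT_\Sigma$ depend on boundedly many variables, one finite template suffices for all arities.

\begin{lemma}\label{lem:free}
If $\Sigma$ is admissible, then $\TT_\Sigma$ is isomorphic to $\Pol(\B,\CC)$ for some structures $\B\to\CC$.
\end{lemma}
\begin{proof}
Let $k$ be the largest arity in $\Sigma$. By Lemma~\ref{lem:parity}(1), all expressions representing $\tau\in\TT_\Sigma(Y)$ have the same set of entries $\supp\tau$, of size at most $k$. The minor $\tau_{/\varphi}$ depends only on the restriction of $\varphi$ to $\supp\tau$, and its support is $\varphi(\supp\tau)$.

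Put $\ell=\max(3,2k)$, $B=[k\ell]$, and $C=\TT_\Sigma(B)$. For each map $\varphi\colon B\to B$, take a binary symbol, interpreted in $\B$ as the graph of $\varphi$ and in $\CC$ as the graph of $\tau\mapsto\tau_{/\varphi}$. The polymorphisms are the maps $h\colon B^n\to C$ satisfying
\begin{equation}\label{eq:natural}
h(\varphi\circ\tup b)=h(\tup b)_{/\varphi}.
\end{equation}
Sending $\tau\in\TT_\Sigma([n])$ to the map $\tup b\mapsto\tau_{/\tup b}$ is a minion homomorphism $\TT_\Sigma\to\Pol(\B,\CC)$. In particular, $\B\to\CC$. This minion homomorphism is injective, because distinct $\tau,\tau'$ are separated by any $\tup b$ that is injective on $\supp\tau\cup\supp\tau'$.

To prove surjectivity, take a polymorphism $h$ of arity $n$. For each non-empty set $Y$ with $|Y|\leq k\ell$, choose an injection $\iota\colon Y\to B$ with a left inverse $\rho$, and put $h(\tup y)=h(\iota\circ\tup y)_{/\rho}$ for $\tup y\in Y^n$. Then~\eqref{eq:natural} holds for all maps between such sets.

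Choose $\tup s$ so that $S=\supp h(\tup s)$ is as large as possible. After composing with a retraction onto $S$, we may assume that $\tup s\in S^n$. Let $|Y|\leq\ell$ and $\tup y\in Y^n$, and view $(\tup s,\tup y)$ as a tuple over $S\times Y$. The support of $h(\tup s,\tup y)$ projects onto $S$. By maximality, it is the graph of a map $\mu_{\tup y}\colon S\to Y$. On this graph, the second projection is $\mu_{\tup y}$ composed with the first. Hence,~\eqref{eq:natural} gives
\[
h(\tup y)=h(\tup s)_{/\mu_{\tup y}}
\qquad\text{and}\qquad
\mu_{\varphi\circ\tup y}=\varphi\circ\mu_{\tup y}
\]
for all maps $\varphi$ between sets of size at most $\ell$.

Fix $s\in S$, and consider the subsets of $[n]$ whose indicator tuple $\tup y$ has $\mu_{\tup y}(s)=1$. Since $\ell\geq3$, this family contains exactly one part of every partition of $[n]$ into three possibly empty parts. It is therefore an ultrafilter, generated by a point $\pi(s)\in[n]$. It follows that $\mu_{\tup y}=\tup y\circ\pi$ whenever $|Y|\leq\ell$. For $\tau=h(\tup s)_{/\pi}$, we thus have $h(\tup y)=\tau_{/\tup y}$ for every tuple with at most $\ell$ distinct entries.

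Finally, take any $\tup b\in B^n$. Let $\varphi$ retract $B$ onto $\supp h(\tup b)\cup\supp\tau_{/\tup b}$, which has at most $\ell$ elements. Then $h(\tup b)=h(\varphi\circ\tup b)=\tau_{/\varphi\circ\tup b}=\tau_{/\tup b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Apply Theorem~\ref{thm:universal} to the template of Lemma~\ref{lem:free}. By $(ii)$, $\qPol(\A)$ satisfies $\Sigma$ and hence all its formal consequences. By $(iii)$, every single-symbol condition satisfied by $\qPol(\A)$ holds in $\TT_\Sigma$.
\end{proof}

\section{Loop conditions for structures with constants}\label{sec:loops}

In this section, we prove the following result, together with Corollary~\ref{cor:loops} and Theorem~\ref{thm:meta}.

\thmLoops*

All three come from one construction. Let $\D$ be a loopless digraph with at least one edge. Let $\Sys$ be a linear system with variable set $K$, and let $p,q\in K$, possibly with $p=q$. Assume that $\Sys$ is \emph{connected}: every variable occurs in an equation, and any two are linked by a chain of overlapping equations.

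The structure $\A(\Sys,p,q,\D)$ has domain $A=(K\times D)\sqcup\F$ and the following relations:
\begin{itemize}
\item all singletons;
\item for each equation $u_1+\dots+u_r=\varepsilon$ of $\Sys$, the relation
\[
\{((u_1,d),\dots,(u_r,d)):d\in D\}\cup\{\tup x\in\F^r:x_1+\dots+x_r=\varepsilon\};
\]
\item the binary relation
\[
N=\{((p,d),(q,d')):(d,d')\text{ is an edge of }\D\}\cup(A\times\F)\cup(\F\times A).
\]
\end{itemize}
For $\tup d\in D^n$, we write $(u,\tup d)$ for the tuple $((u,d_1),\dots,(u,d_n))$.

\begin{proposition}\label{prop:loops}
Let $\A=\A(\Sys,p,q,\D)$.
\begin{enumerate}
\item If a quantum polymorphism of $\A$ on a Hilbert space $H$ satisfies $\Loop(\D)$, then $\Sys$ has a quantum solution on $H$ in which $p$ and $q$ commute.
\item If $\Sys$ has a quantum solution, then $\qPol(\A)$ satisfies every admissible condition of which $\Loop(\D)$ is not a formal consequence.
\item If $\Sys$ has a quantum solution in which $p$ and $q$ commute, then $\qPol(\A)$ satisfies every admissible condition.
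\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $Q$ be such a polymorphism, and let $\tup s$ and $\tup t$ list the sources and targets of the edges of $\D$. The loop identity gives $P_u:=Q_{(u,\tup s)}=Q_{(u,\tup t)}$ for every $u\in K$. For each equation of $\Sys$, the PVMs $P_{u_1},\dots,P_{u_r}$ commute, and their joint outcome lies in the corresponding relation. Hence, $P_u$ takes values in $(\{u\}\times D)\cup\F$. By connectedness, the projector $\Pi_d=P_{u,(u,d)}$ does not depend on $u$.

The pair $((p,\tup s),(q,\tup t))$ belongs to $N^{\A^n}$, so $P_p$ and $P_q$ commute. As $\D$ is loopless, $((p,d),(q,d))\notin N$, and thus $\Pi_d=P_{p,(p,d)}P_{q,(q,d)}=0$. All the $P_u$ are therefore $\F$-valued, and they form the required solution.

(2) Let $(M_u)_{u\in K}$ be a quantum solution on $H$. Let $\Sigma$ be a condition as in the statement, satisfied by partial parity operations $g_f$. Take the tensor product of copies of $H$ indexed by the finite set $\TT_\Sigma(D)$. For a symbol $f$ of arity $n$ and $\tup a\in A^n$, define $Q^f_{\tup a}$ by the first rule that applies.
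\begin{enumerate}
\item[$(a)$] If $\tup a$ has an entry in $\F$, it is deterministic with value $g_f(\tup a)$.
\item[$(b)$] If $\tup a=(a,\dots,a)$, it is deterministic with value $a$.
\item[$(c)$] If $\tup a=(u,\tup d)$, it is the $\F$-valued measurement $M_u$ on the tensor factor $f(\tup d)$.
\item[$(d)$] Otherwise, it is deterministic with value $0$.
\end{enumerate}
The applicable rule depends only on the set of entries of $\tup a$. By Lemma~\ref{lem:parity}(1), the choice of $g_f$, and the definition of $\TT_\Sigma$, the family $(Q^f)_f$ satisfies $\Sigma$.

We check that $Q^f$ is a quantum polymorphism. Singletons are preserved by $(a)$ and $(b)$. Take a matrix with rows in the relation of an equation. If some row lies over $\F$, Lemma~\ref{lem:parity}(2) applies. Otherwise, the columns are $(u_1,\tup d),\dots,(u_r,\tup d)$. If $\tup d$ is constant, the output is a row of the matrix. If it is not, we measure $M_{u_1},\dots,M_{u_r}$ on the same factor, and the equation holds.

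Now take a matrix with rows in $N$. Both outcomes can lie outside $\F$ only if both columns fall under $(b)$, and then the output is a row. So only commutativity remains, and this is automatic unless both columns fall under $(c)$. In that case, they are $(p,\tup d)$ and $(q,\tup d')$ for an edge $(\tup d,\tup d')$ of $\D^n$. By Fact~\ref{fact:formal}, $f(\tup d)\neq f(\tup d')$. The two measurements act on different factors and hence commute.

(3) Use the same definition with a single copy of $H$, on which all measurements in $(c)$ act. The only step that used distinct factors was the commutation of $M_p$ and $M_q$, which now holds by assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
Take $\Sys=\Gamma(p,q;-1)$, which is connected and has nine variables. Applying Lemma~\ref{lem:gadget} to two anticommuting Pauli matrices gives a quantum solution. By the same lemma, $p$ and $q$ anticommute in every solution. Apply parts (1) and (2) of Proposition~\ref{prop:loops}.
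\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loops}]
All hypotheses used below are admissible by Proposition~\ref{prop:admissible}.

(1) By Theorem~\ref{thm:loops} and Fact~\ref{fact:formal}, it suffices to show that $\GG\to\D$ whenever $\Loop(\D)$ is a formal consequence of $\Loop(\GG)$. Suppose that $\varphi\circ\src=\varphi'\circ\tgt$ for maps $\varphi,\varphi'\colon G\to D$. Then $\varphi$ agrees on the ends of every walk of even length. Since $\GG$ is connected and non-bipartite, $\varphi$ is constant, and $\varphi'=\varphi$. Also, each of $\varphi\circ\src$ and $\varphi\circ\tgt$ determines $\varphi$. Hence, every non-singleton class of tuples in the free minion has the form $\{\varphi\circ\src,\varphi\circ\tgt\}$.

Fact~\ref{fact:formal} gives two adjacent tuples in one class. They are distinct, as $\D$ is loopless, so they are $\varphi\circ\src$ and $\varphi\circ\tgt$ in some order. By symmetry of the graphs, $\varphi$ is a homomorphism $\GG\to\D$.

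(2) Apply Theorem~\ref{thm:loops} to the Siggers digraph $\D$. It has closed walks of all lengths $n\geq2$, so $\Loop(\D)$ is a formal consequence of every cyclic identity. It is not a formal consequence of $\Loop(\K_3)$: the argument for (1) only needs $\GG$ to be symmetric, and $\K_3\not\to\D$. Nor is it a formal consequence of the WNU identities of any arity. Indeed, two tuples identified by these identities agree in some coordinate, so they are not adjacent.

(3) Let $\D$ be the directed cycle on $\mathbb Z_9$. An edge of $\D^3$ increases the sum of the coordinates by $3$, whereas a cyclic shift preserves it. By Fact~\ref{fact:formal} and Theorem~\ref{thm:loops}, some $\A$ has a quantum cyclic polymorphism of arity $3$ and none of arity $9$. In a clone, a ternary cyclic operation $f$ gives the $9$-ary cyclic operation $f(f(x_1,x_4,x_7),f(x_2,x_5,x_8),f(x_3,x_6,x_9))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
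Let $\Sys$ be the magic square and $\A=\A(\Sys,p,p,\K_3)$. By Proposition~\ref{prop:loops}(3), $\qPol(\A)$ satisfies all admissible conditions. Since $\Sys$ has no solution of dimension one, part (1) shows that $\A$ has no classical $6$-ary Siggers polymorphism. Thus, $\CSP(\A)$ is $\mathsf{NP}$-complete~\cite{Siggers,BKW}.

For the second statement, take any linear system and discard its unused variables. Add a new variable $p$ to every equation, and add the equation $p=0$. The resulting system $\Sys$ is connected, and it has a quantum solution exactly when the original one does. Let $\D$ be the Siggers digraph. By parts (1) and (3), $\A(\Sys,p,p,\D)$ has a $4$-ary quantum Siggers polymorphism if, and only if, $\Sys$ has a quantum solution. We conclude by Theorem~\ref{thm:slofstra}.
\end{proof}

\section{A counterexample to the quantum Taylor theorem}\label{sec:taylor}

We finally prove the following.

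\thmTaylor*

The structure encodes the four systems $\Gamma(p,q;(-1)^{st})$ for $s,t\in\F$, with $p$ depending only on $s$ and $q$ only on $t$. Let $K=\{p,q,z_1,\dots,z_7\}$. Put $D_p=D_q=\F$ and $D_{z_i}=\F^2$, and write
\[
(s,t)_p=s,\qquad(s,t)_q=t,\qquad(s,t)_{z_i}=(s,t).
\]
The domain of $\A$ is the disjoint union of ten \emph{sorts}: the set $\F$, and the sets $\{u\}\times D_u\times\F$ for $u\in K$. Its relations are the following.
\begin{enumerate}
\item[(T1)] All singletons, and the relation $x+y+z=0$ on $\F$.
\item[(T2)] For each $u\in K$, the set of tuples $((u,d,x),(u,d,x+y),y,d)$ with $d\in D_u$ and $x,y\in\F$. The final $d$ occupies one or two coordinates of sort $\F$.
\item[(T3)] For each of the six equations of $\Gamma$, with variables $u_1,u_2,u_3$ on its left-hand side, the set of triples $((u_k,(s,t)_{u_k},x_k))_{k\in[3]}$ with $s,t\in\F$ and $x_1+x_2+x_3=\varepsilon$. Here $\varepsilon=st$ for the fifth equation, and $\varepsilon=0$ for the others.
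\end{enumerate}
We write $(u,\tup d,\tup x)$ for the tuple with entries $(u,d_i,x_i)$, and $\tup e_i$ for the $i$-th unit vector. For $\tup w,\tup s,\tup t\in\F^n$, put
\[
\beta_{\tup w}(\tup s,\tup t)=\sum_iw_is_it_i+(\tup w\cdot\tup s)(\tup w\cdot\tup t).
\]

\begin{proposition}\label{prop:notaylor}
$\A$ has no quantum Taylor polymorphism.
\end{proposition}
\begin{proof}
Let $Q\colon\A^n\qto\A$. By (T1), the PVMs $Q_{\tup y}$ with $\tup y\in\F^n$ are $\F$-valued and commute. On a non-zero joint eigenspace $H_0$, they define a linear map $\tup y\mapsto\tup w\cdot\tup y$. We have $\tup w\neq\tup 0$ because $\{1\}$ is preserved. By (T2), every $Q_{(u,\tup d,\tup x)}$ commutes with every $Q_{\tup y}$. We may thus restrict all these PVMs to $H_0$.

On $H_0$, relation (T2) shows that the outcome of $Q_{(u,\tup d,\tup x)}$ has the form $(u,\sum_iw_id_i,x)$. It also shows that the bit $x$ is measured by $(-1)^{\tup w\cdot\tup x}U_{u,\tup d}$, for an observable $U_{u,\tup d}$ independent of $\tup x$.

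Fix $\tup s,\tup t\in\F^n$. In each relation (T3), take the matrix whose $i$-th row has parameters $(s_i,t_i)$ and bits $(0,0,\varepsilon)$. The resulting constraints say that the observables $U_{u,(\tup s,\tup t)_u}$ solve $\Gamma(p,q;(-1)^{\beta_{\tup w}(\tup s,\tup t)})$. By Lemma~\ref{lem:gadget},
\begin{equation}\label{eq:heisenberg}
[U_{p,\tup s},U_{q,\tup t}]=(-1)^{\beta_{\tup w}(\tup s,\tup t)}.
\end{equation}

Choose $i$ with $w_i=1$. Suppose that $Q_{/\pi}=Q_{/\pi'}$ for $\pi,\pi'\colon[n]\to[m]$. For any $\varphi\colon[m]\to\F$, put $\tup s=\varphi\circ\pi$ and $\tup s'=\varphi\circ\pi'$. Then $Q_{(p,\tup s,\tup 0)}=Q_{(p,\tup s',\tup 0)}$, so $\tup w\cdot\tup s=\tup w\cdot\tup s'$ and $U_{p,\tup s}=U_{p,\tup s'}$. Since $\beta_{\tup w}(\tup s,\tup e_i)=s_i+\tup w\cdot\tup s$, equation~\eqref{eq:heisenberg} gives $s_i=s'_i$. As $\varphi$ was arbitrary, $\pi(i)=\pi'(i)$. Hence, the $i$-th projection satisfies every identity that $Q$ satisfies.
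\end{proof}

Let $\Sigma_{3,5}$ be the minor condition with $5$-ary symbols $r_1,r_2,r_3$, ternary symbols $c_1,\dots,c_5$, and identities
\[
r_i(y,\dots,y,\underset{j}{x},y,\dots,y)\approx c_j(y,\dots,y,\underset{i}{x},y,\dots,y)
\qquad(i\in[3],\ j\in[5]),
\]
where the index below $x$ marks its position. For projections, it would describe a $3\times5$ matrix with exactly one marked entry in each row and each column.

\begin{proposition}\label{prop:php}
$\qPol(\A)$ satisfies $\Sigma_{3,5}$.
\end{proposition}
\begin{proof}
For both arities $n\in\{3,5\}$, let $\beta$ denote $\beta_{\tup w}$ for the all-one vector $\tup w$. Since $n$ is odd, this bilinear form vanishes when either argument is constant. It is thus unchanged by complementing an argument. Moreover, $\beta(\tup s,\tup s)=0$.

Consider the pairs $(f,\tup s)$, where $f$ is a symbol and $\tup s$ is a non-constant binary tuple of its arity. Identify complementary tuples of the same symbol, and identify $(r_i,\tup e_j)$ with $(c_j,\tup e_i)$. Let $\Omega$ be the set of classes $\langle f,\tup s\rangle$. A class contains at most one complementary pair for each symbol, and two distinct classes have at most one symbol in common. Hence, there is a map $b\colon\Omega^2\to\F$ such that
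\[
b(\langle f,\tup s\rangle,\langle f,\tup t\rangle)=\beta(\tup s,\tup t)
\]
for all $f,\tup s,\tup t$. We let it be zero on all other pairs.

Take one qubit for each $\theta\in\Omega$, with Pauli observables $X_\theta,Z_\theta$. For non-constant tuples, put
\[
U^f_{p,\tup s}=\prod_{\theta\in\Omega}X_\theta^{\,b(\langle f,\tup s\rangle,\theta)},
\qquad
U^f_{q,\tup t}=Z_{\langle f,\tup t\rangle}.
\]
For constant tuples, let these observables be the identity. In all cases, their commutator is $(-1)^{\beta(\tup s,\tup t)}$.

Double the space, and extend each pair $(U^f_{p,\tup s},U^f_{q,\tup t})$ to a solution $(U^f_{u,(\tup s,\tup t)_u})_{u\in K}$ of $\Gamma(p,q;(-1)^{\beta(\tup s,\tup t)})$. If both observables are the identity, use the all-identity solution. Otherwise, use the formulae of Lemma~\ref{lem:gadget}. The extension depends only on the two observables.

We now define $Q^f$. On $\tup y\in\F^n$, it is deterministic with value $\sum_iy_i$. On $(u,\tup d,\tup x)$, it outputs $(u,\sum_id_i,x)$, where $x$ is measured by $(-1)^{\sum_ix_i}U^f_{u,\tup d}$. On tuples with entries of different sorts, which occur in no constraint, it is deterministic with value $0$.

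For constant $\tup d$, we have $U^f_{u,\tup d}=\id$. As the arity is odd, singletons are preserved. The linear relation in (T1) and the relations (T2) are preserved directly by the definition. In (T3), the three observables commute. The measured bits sum to zero except in the fifth equation, where their sum is
\[
\sum_is_it_i+\beta(\tup s,\tup t)=\Big(\sum_is_i\Big)\Big(\sum_it_i\Big),
\]
as required. So $Q^f\in\qPol(\A)$.

Finally, substitute $a,a'\in A$ for $x,y$ in an identity of $\Sigma_{3,5}$. If their sorts differ, both sides give $0$. If both lie in $\F$, both sides give $a$. Otherwise, $a=(u,d,x)$ and $a'=(u,d',x')$. On both sides, the sums $\sum_kd_k$ and $\sum_kx_k$ equal $d$ and $x$. Each binary coordinate of $\tup d$ is either constant on both sides or represents the same class of $\Omega$ on both sides. Hence, the observables $U^f_{u,\tup d}$ coincide, and so do the two PVMs.
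\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taylor}]
By Propositions~\ref{prop:notaylor} and~\ref{prop:php}, it suffices to show that $\qPol(\mathrm{3SAT})$ does not satisfy $\Sigma_{3,5}$. Any two Boolean tuples lie in a common constraint of a power of $\mathrm{3SAT}$, so all PVMs of a quantum polymorphism $Q$ commute. The classical polymorphisms of $\mathrm{3SAT}$ are projections. Hence, $Q$ is a direct sum of projections, and $\sum_jQ_{\tup e_j,1}=\id$.

Suppose that $\Sigma_{3,5}$ were satisfied. The identities force all eight polymorphisms to act on the same space, and they give $P_{ij}:=Q^{r_i}_{\tup e_j,1}=Q^{c_j}_{\tup e_i,1}$. Summing the $P_{ij}$ by rows gives $3\id$, while summing by columns gives $5\id$. This is a contradiction.
\end{proof}

\end{document}
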